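# Lower Bounds on the Generalization of AA1 from Uniform Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

AA1 is an incremental algorithm that grows a logic network to fit its training set. Giraud-Carrier and Martinez proved that it always converges, and reported encouraging test accuracy. This paper bounds its generalization from fully specified, independent, uniform examples on $n$ Boolean inputs, for large $n$.

Without self-deletion, AA1 needs $2^{\Omega(n)}$ examples to beat the best constant guess by a fixed margin. This holds for every target function, even one that copies a single input. With any form of self-deletion that preserves convergence, AA1 needs $2^{\Omega(\sqrt n/\log n)}$ examples. Both bounds hold however existing nodes are selected and combined. If the random choice of new inputs is replaced by a heuristic that creates logarithmically many input nodes per step, majority still requires $2^{\Omega(\sqrt n)}$ examples. Throughout, the network starts empty, and an input added without a partner counts as a node.

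## List of Symbols

| Symbol | Meaning |
|---|---|
| $n$, $m$ | number of input variables, number of training instances |
| $f$ | target function |
| $\beta$ | error of the best constant guess |
| $F_t$ | set of input nodes after $t$ instances |
| $\mathrm{err}(J)$ | least error of a function of the variables in $J$ |
| $\mathrm{err}(F)$ | least error of a function of the outputs of the nodes in $F$ |
| $\log$ | logarithm to base 2 |

## 1. Introduction

Constructive learning algorithms let the data determine the architecture of a network. They begin with little or no structure, and add to it when a training instance cannot be accommodated. The hope is that a network that grows only when necessary will stay simple enough to classify new inputs correctly.

AA1 [7] applies this idea to networks of two-input logic nodes. When it misclassifies an instance, it first tries to repair the network from nodes it already has. It connects further inputs only if this is impossible. Giraud-Carrier and Martinez [5] proved that AA1 converges on every Boolean instance set. They also argued, from its economy and from simulations, that it generalizes, and they suggested improving it with heuristics for choosing nodes and inputs.

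Generalization can be measured by the number of random examples needed to reach a given error. We know of no earlier lower bound on this number for AA1. The closest results concern other algorithms and particular targets. Langley and Iba [6] analyzed how irrelevant attributes slow the nearest neighbor rule on conjunctions. Blanc, Lange and Tan [1] constructed targets on which top-down heuristics build much larger decision trees than necessary. The no-free-lunch theorems [9] apply to all algorithms, but they average over targets and so allow an algorithm to do well on the simple ones.

This paper shows that, under the uniform distribution, AA1 has no easy targets apart from the nearly constant ones. The reason lies in how it acquires inputs. As Rényi observed [8], about $2\log m$ random binary tests suffice to tell $m$ objects apart. AA1 picks its inputs at random, and it stops picking once it can tell its positive instances from its negative ones. It therefore converges while reading a small, nearly random set of inputs, which says almost nothing about the target.

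Two things could defeat this argument. A single instance could cause a great many inputs to be connected at once. Self-deletion could also discard inputs so often that AA1 eventually tries them all. Most of the proof is devoted to bounding these two effects.

Section 2 describes the part of AA1 that the proofs use. Section 3 proves the lower bounds. Section 4 discusses their scope, and Section 5 relates them to the simulations of [5]. Section 6 is a summary.

## 2. How AA1 Acquires Inputs

We recall only what is needed from [5]. Let $f:\{0,1\}^n\to\{0,1\}$ be the target. The training instances $x_1,\dots,x_m$ are independent uniform points, labeled by $f$. Two instances are *discordant* if their labels differ. The *error* of a function is the probability that it disagrees with $f$ on a uniform point. The best constant has error
$$\beta=\min\{\Pr[f=0],\Pr[f=1]\}.$$

Each node of AA1 computes the AND or OR of two possibly inverted signals, and keeps a table of its outputs on the instances seen. A node *discriminates* two discordant instances if its outputs on them differ. A correctly classified instance leaves the network unchanged. A misclassified one is handled in four phases.

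- **Node Selection** recruits existing nodes that discriminate the new instance from the discordant ones. It continues as long as some remaining instance can be discriminated in this way.
- **Node Addition** treats the instances left over. For each, it draws uniformly at random a variable on which that instance differs from the new one. The drawn variables are paired, and each pair feeds a new node.
- **Node Combination** joins the recruited nodes, the new nodes and the old top node into a new top node.
- **Self-deletion** removes nodes that are no longer needed.

The convergence theorem of [5] states that the resulting network classifies every instance seen so far correctly.

We fix three conventions. First, the network starts with no nodes, and is constant until two discordant instances have appeared. Second, a drawn variable left without a partner is itself a node, with a table, and is available to later selections. This is how we read the "degenerated growth node" of [5, Section 2]. Third, the instance set is not minimized, as in the simulations of [5].

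Call the nodes created by Node Addition *input nodes*. Up to inverting its output, an input node is a literal or a conjunction of two literals on distinct variables. There are $2n^2$ such functions.

A set $F$ of input nodes divides $\{0,1\}^n$ into *cells*, two points being in the same cell if every node of $F$ has the same output on both. We say that $F$ *separates* a list of instances if no cell contains two discordant ones. A *twin* of $x_t$ is an earlier discordant instance in the same cell of $F_{t-1}$.

An **on-demand learner** starts with $F_0=\emptyset$ and processes $x_t$ as follows.

**(A)** For each twin of $x_t$, it makes an independent uniform *draw* from the variables on which the twin and $x_t$ differ.

**(B)** It splits the draws into groups of one or two. For each group it adds an input node that reads exactly the variables of the group.

**(C)** It may discard input nodes, leaving a set $F_t$. Its hypothesis $h_t$ is a function of the outputs of $F_t$ that agrees with $f$ on $x_1,\dots,x_t$.

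All choices other than the draws are arbitrary. They may depend on the whole past and even on $f$, but not on future instances or draws. By (C), $F_t$ separates $x_1,\dots,x_t$. The learner is *retentive* if it never discards an input node.

## 3. AA1 Generalizes Slowly

Lemma 1 shows that AA1 is an on-demand learner. Lemma 2 shows that a small random set of variables is uninformative. Lemma 3 bounds how often twins appear, and Lemma 4 bounds how many appear at once. Lemma 5 combines these facts to bound the total number of draws, and Theorems 1 and 2 follow. Theorem 3 then treats heuristic choices of inputs.

Throughout, $\varepsilon\in(0,1)$ is fixed and $n$ is large. A term $o(1)$ tends to 0 as $n\to\infty$, uniformly in $f$, $m$ and the learner. Put $t_0=\lceil n^{1/10}\rceil$.

**Lemma 1:**

AA1 is an on-demand learner. This remains true with any rule for choosing among discriminating nodes in Node Selection, and with any order of combination. It also remains true with any self-deletion procedure that removes nodes and rewires the remaining ones, provided it preserves convergence and makes no new connection to an input variable. If no input node is ever deleted, the learner is retentive.

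**Proof:**

Variables enter the network only through input nodes, so every node is constant on each cell of $F_{t-1}$. Hence no node discriminates $x_t$ from a twin. Every other discordant instance is discriminated from $x_t$ by some input node. The instances left over by Node Selection are therefore exactly the twins.

If $x_t$ has a twin, the current network gives $x_t$ the twin's label. So $x_t$ is misclassified, and Node Addition carries out (A) and (B). If $x_t$ has no twin, no variable is drawn. Property (C) is the convergence theorem of [5]. ∎

The next lemma is a standard spectral estimate; see, for example, Galicza and Pete [4]. We include its short proof.

**Lemma 2:**

Let $J$ be a random set of variables that contains each variable with probability at most $\delta$. Then $\mathbb E[(\beta-\mathrm{err}(J))^2]\le\delta/4$.

**Proof:**

Let $g=(-1)^f$. For fixed $J$, let $g_J$ be the conditional expectation of $g$ given the variables in $J$. Then $\beta=(1-|\mathbb Eg|)/2$ and $\mathrm{err}(J)=(1-\mathbb E|g_J|)/2$. Hence
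$$0\le\beta-\mathrm{err}(J)\le\tfrac12\,\mathbb E|g_J-\mathbb Eg|.$$
By the Cauchy–Schwarz inequality and Parseval's identity,
$$4(\beta-\mathrm{err}(J))^2\le\sum_{\emptyset\ne S\subseteq J}\hat g(S)^2 .$$
A nonempty set $S$ lies in $J$ with probability at most $\delta$, and the squared Fourier coefficients of $g$ sum to 1. Averaging over $J$ gives the result. ∎

**Remark:**

The learner's input nodes depend on the training set. As in the Occam argument of [2], we deal with this by proving statements for all small sets of input nodes at once. Call $F$ *$t$-small* if $|F|\le12\log t$. The number of $t$-small sets is at most
$$(2n^2+1)^{12\log t}\le t^{30\log n}.\tag{1}$$

**Lemma 3:**

With probability $1-o(1)$, the following holds for every $t\ge t_0$ and every $t$-small $F$ that separates $x_1,\dots,x_t$. A new uniform point shares a cell of $F$ with a discordant one of these instances with probability at most $210\log t\log n/t$.

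**Proof:**

Fix $t$ and $F$, and split the instances into two halves of size at least $t/3$ each. For $j=1,2$, let $U_j$ be the set of points that share a cell with a discordant instance of half $j$. If $F$ separates the instances, the other half avoids $U_j$.

Put $y=105\log t\log n/t$. The halves are independent, so the probability that $U_j$ has measure greater than $y$ and is avoided is at most $e^{-yt/3}\le t^{-35\log n}$. By (1), the sum of these probabilities over $j$, $F$ and $t\ge t_0$ is $o(1)$. Outside these events, $U_1\cup U_2$ has measure at most $2y$ whenever $F$ separates the instances. ∎

Call a node of $F$ *isolated* if it shares no variable with another node of $F$. On a uniform point, the isolated nodes have independent outputs.

**Lemma 4:**

Fix $\gamma\in(0,1)$. With probability $1-o(1)$, the following holds for every $t\ge t_0$. Let $F$ be a $t$-small set with $\mathrm{err}(F)\ge\gamma$ whose non-isolated nodes read at most $0.005\log t$ variables in all. If $F$ separates $x_1,\dots,x_t$, then each cell of $F$ contains at most $7000\log n$ of these instances.

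**Proof:**

Fix $t$ and such an $F$. Let its isolated nodes be $a$ literals and $p$ conjunctions, and put $w=a+0.415p$. Since $\log(4/3)>0.415$, every cell has measure at most $2^{-w}$. There are two cases.

*Case 1: $w\ge1.005\log t$.* Let $r=\lceil7000\log n\rceil$. The probability that some $r$ instances lie in one cell is at most
$$t^r\,t^{-1.005(r-1)}\le t^{2-35\log n}.$$
By (1), the sum over $F$ and $t\ge t_0$ is $o(1)$.

*Case 2: $w<1.005\log t$.* We show that $F$ is very unlikely to separate the instances.

For a uniform point, let $\pi$ be the probability of the pattern of outputs that it produces on the isolated nodes. Then $\log(1/\pi)$ is a sum of at most $12\log t$ independent terms in $[0,2]$. A conjunction has output entropy less than $0.8113$, and $0.8113<1.96\cdot0.415$. The mean of $\log(1/\pi)$ is therefore at most $1.96w<1.97\log t$. By Chebyshev's inequality, $\pi\ge t^{-1.975}$ except with probability $O(1/\log t)$, which is at most $\gamma/4$ for large $n$.

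At most $t^{1.975}$ patterns are this likely, and the non-isolated nodes split each into at most $t^{0.005}$ cells. Hence some $Q=t^{1.98}$ or fewer cells cover all but $\gamma/4$ of the measure.

For a cell $c$, let $\nu(c)$ be the smaller of the measures of its positive part and its negative part. Then $\sum_c\nu(c)=\mathrm{err}(F)\ge\gamma$. Call $c$ *mixed* if $\nu(c)\ge\gamma/(4Q)$. The cells outside the covering contribute at most $\gamma/4$ to the sum, and so do the unmixed cells inside it. The mixed cells thus contribute at least $\gamma/2$.

Reveal the first $s=\lfloor t/2\rfloor$ instances one at a time. Let $Y$ be the sum of $\nu(c)$ over the mixed cells hit so far. Call an instance a success if $Y\ge\gamma/4$ already holds, or if the instance hits a new mixed cell. Each instance is a success with conditional probability at least $\gamma/4$. By the Chernoff bound, there are at least $\gamma s/8$ successes, except with probability $e^{-\gamma s/32}$. With that many successes, the final value of $Y$ satisfies
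$$Y\ge\min\Big\{\frac\gamma4,\ \frac{\gamma s}{8}\cdot\frac{\gamma}{4Q}\Big\}=\frac{\gamma^2s}{32Q}.$$

Given the first $s$ instances, each later instance independently shares a cell with a discordant one of them with probability at least $Y$. So $F$ separates all $t$ instances with probability at most
$$e^{-\gamma s/32}+e^{-\gamma^2s^2/(32Q)}\le2e^{-\gamma^2t^{0.02}/288}.$$
Since $\log n\le10\log t$, the bound in (1) is at most $2^{300\log^2t}$. The sum over $F$ and $t\ge t_0$ is again $o(1)$. ∎

Lemma 4 needs the connected variables to be uninformative, and Lemma 2 provides this only while the draws are few. The next lemma establishes both facts together, by induction on the instances.

For $t\ge0$, put $\lambda_t=\lceil\log\max\{t,t_0\}\rceil$. We use one of two pairs of parameters:
$$\text{retentive case:}\quad\rho=\frac{\log m}{n},\qquad D(\lambda)=t_0^2+23\lambda;$$
$$\text{general case:}\quad\rho=\frac{\log^2m\,\log^2n}{n},\qquad D(\lambda)=t_0^2+10^7\lambda^2\log^2n.$$
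Since $\lambda_m\le\log m+\log t_0+1$, both cases satisfy
$$D(\lambda_m)/n=O(\rho)+o(1).\tag{2}$$

**Lemma 5:**

There is an absolute constant $\rho_0>0$ with the following property. Suppose that $\rho\le\rho_0$ and $\beta>\varepsilon$. Then, with probability at least $1-3D(\lambda_m)/(\varepsilon^2n)-o(1)$, an on-demand learner makes at most $D(\lambda_m)$ draws in $m$ steps, and the set $J$ of drawn variables satisfies $\mathrm{err}(J)\ge\beta-\varepsilon/2$.

**Proof:**

Call a draw in step $t$ a *repeat* if its variable is read by $F_{t-1}$ or was drawn earlier in that step. Call a step $s>t_0$ *quiet* if, given the previous steps, $x_s$ has a twin with probability at most $210\log(s-1)\log n/(s-1)$.

We use the following form of the Chernoff bound. Suppose that indicators are revealed in turn, and the $i$th equals 1 with conditional probability at most a constant $p_i$. If $r\ge6\sum_ip_i$, their sum reaches $r$ with probability at most $2^{-r}$.

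We first bound the failure probabilities of six events. In the last two, $\lambda$ ranges over the integers from $\lambda_0$ to $\lambda_m$.

**(E1)** *Any two instances differ in at least $n/3$ variables.*

By Hoeffding's inequality this fails with probability at most $m^2e^{-n/18}$, which is $o(1)$ if $\rho_0$ is small.

**(E2)** *The conclusions of Lemmas 3 and 4 hold, with $\gamma=\varepsilon/2$.*

This fails with probability $o(1)$.

**(E3)** *We have $\mathrm{err}(J^*)\ge\beta-\varepsilon/2$, where $J^*$ is the set of variables obtained in those of the first $D(\lambda_m)$ draws that are made from at least $n/3$ candidates.*

Each variable lies in $J^*$ with probability at most $3D(\lambda_m)/n$. By Lemma 2 and Markov's inequality, (E3) fails with probability at most $3D(\lambda_m)/(\varepsilon^2n)$.

**(E4)** *No $x_t$ has a twin while $F_{t-1}$ has more than $10\lambda_{t-1}$ isolated nodes.*

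The cells of such a set have measure at most $(3/4)^{10\lambda_{t-1}}\le2^{-4\lambda_{t-1}}$. Since $x_t$ is independent of the past, it shares a cell with an earlier instance with probability at most $\max\{t-1,t_0\}^{-3}$. The sum over $t$ is $o(1)$.

**(E5)** *For each $\lambda$, at most $1260\lambda^2\log n$ quiet steps $s\le2^\lambda$ have a twin.*

The probability bounds that define these quiet steps sum to at most $210\lambda^2\log n$. The Chernoff bound, summed over $\lambda$, gives failure probability $o(1)$.

**(E6)** *For each $\lambda$, at most $\lambda/1000$ of the first $D(\lambda)$ draws are repeats whose conditional probability of being a repeat was at most $q_\lambda=3(22\lambda+t_0)/n$.*

We have
$$\frac{D(\lambda)q_\lambda}{\lambda}=\frac{66D(\lambda)}{n}+\frac{3t_0}{n}\cdot\frac{D(\lambda)}{\lambda}.$$
The first term is $O(\rho)+o(1)$ by (2). The second is $o(1)$, because $D(\lambda)/\lambda=O(\sqrt n\log n)$ in both cases. For small $\rho_0$ and large $n$, we thus have $D(\lambda)q_\lambda\le\lambda/6000$. So (E6) fails with probability at most $\sum_{\lambda\ge\lambda_0}2^{-\lambda/1000}=o(1)$.

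Now assume that all six events occur. We prove the following statements by induction on $t\le m$.

1. If $x_t$ has a twin, then $|F_{t-1}|\le11\lambda_{t-1}$.
2. The number of twins of $x_t$ is at most $t_0$, and at most $7000\log n$ if $t>t_0$.
3. Steps $1,\dots,t$ make at most $D(\lambda_t)$ draws.
4. At most $\lambda_t/1000$ of these draws are repeats.

Statements 3 and 4 are trivial for $t=0$. Suppose that all the statements hold before step $t$.

Let $\deg v$ be the number of current input nodes that read variable $v$. The quantity $\sum_v\max\{\deg v-1,0\}$ grows by at most one per repeat. It does not grow through other draws or through discarding. By statement 4, it is at most $\lambda_{t-1}/1000$ for $F_{t-1}$. Since $\deg v\le2(\deg v-1)$ when $\deg v\ge2$, the set $F_{t-1}$ has at most $2\lambda_{t-1}/1000$ non-isolated nodes. These read at most $4\lambda_{t-1}/1000$ variables.

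*Statement 1.* This follows from (E4) and the bound on non-isolated nodes.

*Statement 2.* This is trivial if $t\le t_0$ or if $x_t$ has no twin. Otherwise, statement 1 shows that $F_{t-1}$ is $(t-1)$-small, and its non-isolated nodes read at most $0.005\log(t-1)$ variables. By (E1) and statement 3 for $t-1$, all its variables lie in $J^*$. So (E3) gives $\mathrm{err}(F_{t-1})\ge\beta-\varepsilon/2\ge\gamma$. The twins lie in one cell, and Lemma 4 bounds their number by $7000\log n$, which is at most $t_0$ for large $n$.

*Statement 3, retentive case.* If any draws have been made, let $s\le t$ be the last step that made one. Every variable drawn before step $s$ is read by $F_{s-1}$. By statement 1 there are at most $22\lambda_t$ such variables, and by statement 4 for $s-1$ there were at most $\lambda_t/1000$ repeats. Step $s$ adds at most $t_0$ draws. The total is at most $D(\lambda_t)$.

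*Statement 3, general case.* The first $t_0$ steps make at most $t_0^2$ draws. By statement 1 and Lemma 3, every later step up to $t$ that has a twin is quiet. By (E5) there are at most $1260\lambda_t^2\log n$ such steps. By statement 2, each makes at most $7000\log n$ draws. The total is at most $D(\lambda_t)$.

*Statement 4.* At any draw in steps $1,\dots,t$, statements 1 and 2 show that at most $22\lambda_t+t_0$ variables would make it a repeat. By (E1), its conditional probability of being a repeat is at most $q_{\lambda_t}$. By statement 3, it is among the first $D(\lambda_t)$ draws. Event (E6) now gives the bound.

This completes the induction. At $t=m$, statement 3 and (E1) give $J=J^*$, and (E3) gives the bound on $\mathrm{err}(J)$. ∎

**Theorem 1:**

There is an absolute constant $C$ such that, for every target $f$ and every retentive on-demand learner,
$$\Pr[\text{some } h_t \text{ with } t\le m \text{ has error below } \beta-\varepsilon]\le\frac{C\log m}{\varepsilon^2n}+o(1).$$
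In particular, AA1 without self-deletion needs $2^{\Omega(\varepsilon^2n)}$ uniform examples to reach error below $\beta-\varepsilon$ with probability $1/2$.

**Proof:**

The event is impossible if $\beta\le\varepsilon$. If $\rho>\rho_0$, the bound is trivial provided $C\ge1/\rho_0$. Otherwise, apply Lemma 5 in the retentive case. Every $h_t$ is a function of the drawn variables, so its error is at least $\mathrm{err}(J)$. Equation (2) gives the stated probability, and Lemma 1 transfers the result to AA1. ∎

**Theorem 2:**

There is an absolute constant $C$ such that, for every target $f$ and every on-demand learner,
$$\Pr[\text{some } h_t \text{ with } t\le m \text{ has error below } \beta-\varepsilon]\le\frac{C\log^2m\,\log^2n}{\varepsilon^2n}+o(1).$$
In particular, AA1 with any self-deletion procedure allowed by Lemma 1 needs $2^{\Omega(\varepsilon\sqrt n/\log n)}$ uniform examples to reach error below $\beta-\varepsilon$ with probability $1/2$.

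**Proof:**

Repeat the proof of Theorem 1, using the general case of Lemma 5. ∎

These theorems depend on the draws being random. A heuristic for Node Addition might find the one variable that matters, so a bound covering all heuristics cannot cover all targets. It can, however, cover the symmetric ones.

Define a *$b$-heuristic learner* by replacing (A) and (B) with the following rule. When $x_t$ has a twin, the learner adds at most $b$ input nodes of its choice, each a conjunction of one or two literals true on $x_t$. When $x_t$ has no twin, it adds none. Rule (C) is unchanged.

**Theorem 3:**

Let $k=\lceil8\log(mn)\rceil$ and $V=10k(2k+b)$. With probability at least $1-3/n^2$, none of the first $m$ hypotheses of a $b$-heuristic learner depends on more than $V$ variables. If $f$ is invariant under permutations of its variables, each of these hypotheses then has error at least $\beta-\frac12\sqrt{V/n}$.

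In particular, let $f$ be the majority function on an odd number $n$ of variables, and let $b=O(\log(mn))$. Then reaching error below $1/2-\varepsilon$ with probability $1/2$ takes $2^{\Omega(\varepsilon\sqrt n)}$ uniform examples.

**Proof:**

Condition on the steps before $t$. If $F_{t-1}$ contains $k$ nodes on pairwise disjoint sets of variables, then $x_t$ has a twin with probability at most $m(3/4)^k$.

Suppose next that a literal $\ell$ occurs in more than $2k$ nodes of $F_{t-1}$. Among them are $k$ conjunctions of $\ell$ with literals on distinct variables. Given that $x_t$ satisfies $\ell$, their outputs are independent fair bits. So the probability that $x_t$ satisfies $\ell$ and has a twin is at most $m2^{-k}$.

Since $(3/4)^k\le(mn)^{-3}$, these probabilities sum to at most $3/n^2$ over all steps and literals. Assume that none of these events occurs.

A literal then enters new nodes only while it occurs in at most $2k$ nodes, so it never occurs in more than $2k+b$. Just before any addition, a maximal family of nodes on disjoint variables has fewer than $k$ members. Every node contains one of the fewer than $4k$ literals on the variables of that family. Just after the addition, there are therefore at most $4k(2k+b)+b$ nodes, and they read at most $V$ variables. Discarding cannot increase this number.

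For symmetric $f$, $\mathrm{err}(J)$ depends only on $|J|$. Lemma 2, applied to a uniformly random set of that size, gives $\mathrm{err}(J)\ge\beta-\frac12\sqrt{|J|/n}$. For majority we have $\beta=1/2$, and $b=O(\log(mn))$ gives $V=O(\log^2(mn))$. The last statement follows. ∎

## 4. Discussion

### Complexity

The exponent in Theorem 1 is optimal up to a constant factor. After $\lceil2^{n+1}\ln(1/\varepsilon)\rceil$ examples, the expected fraction of unseen points is at most $\varepsilon^2$. Any convergent learner then has error at most $\varepsilon$ with probability at least $1-\varepsilon$. So for every target with $\beta>2\varepsilon$, AA1 without self-deletion takes $2^{\Theta(n)}$ examples to reach error $\varepsilon$. On this scale, copying one input is as hard for it as computing parity. By comparison, eliminating inconsistent literals identifies a copied input from $O(\log n)$ examples.

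### Generalization

The explanation of generalization in [5] rests on AA1 changing its network only when it must. The proofs above show that this economy, applied to inputs, prevents generalization. Any set of inputs that separates the training instances satisfies AA1, whether or not it is related to the target. The rest of the network then memorizes the labels in terms of those inputs.

The discriminative feature feedback of Dasgupta, Dey, Roberts and Sabato [3] is a useful contrast. Their learner also acquires a feature that distinguishes two confused examples. There, however, a teacher supplies a feature that separates whole groups of examples, and learning is efficient.

### Heuristics

Theorems 1 and 2 allow the hypothesis to be the best consistent function of the input nodes. No better way of selecting and combining existing nodes can therefore avoid the bounds.

Theorem 3 addresses the other heuristic proposed in [5], a better choice of new inputs. It covers, for example, the greedy rule that repeatedly takes the variable discriminating the most remaining twins. When all instances differ in at least $n/3$ variables, some variable discriminates a third of those twins, so this rule creates $O(\log m)$ nodes per step.

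### Extensions

The results concern the uniform distribution and fully specified instances. They also rely on the second convention of Section 2. If an unpaired input were wired into a larger node without a table of its own, Lemma 1 would not apply, and we make no claim about that variant.

We do not know whether the bound of Theorem 2 can be raised to $2^{\Omega(n)}$. The loss comes from Lemmas 3 and 4, which guard against every small set of input nodes, whereas a learner can reach only a few of them.

## 5. Relation to Simulation Results

The test accuracies reported in [5] range from 70.3% to 99.1%. They were obtained without minimization and with one form of self-deletion, which is a setting of Theorem 2.

These figures do not conflict with the theorems. The data sets have fewer than twenty attributes and roughly 100 to 400 training instances, so $2\log m$ is comparable to the number of attributes. At that size, merely separating the instances can bring in a large share of the inputs. Our bounds are asymptotic, with large constants, and concern problems with many more inputs than $\log m$.

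## 6. Summary

This paper proves lower bounds on the number of uniform, fully specified examples that AA1 needs, under the conventions of Section 2. For every target, beating the best constant guess by a fixed margin takes $2^{\Omega(n)}$ examples without self-deletion, and $2^{\Omega(\sqrt n/\log n)}$ with it. Both bounds are independent of how existing nodes are selected and combined. Heuristics that add logarithmically many input nodes per step still need $2^{\Omega(\sqrt n)}$ examples for majority. In each case the cause is that new inputs are connected only when the existing ones fail to separate the training set.
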